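# Two-Sorted SM-based Semantics for Abstract Gringo Programs with $\Sigma^1_1$ Aggregates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Programs written for the answer set solver clingo routinely combine aggregates, conditional literals and arithmetic. The Abstract Gringo specification defines their meaning by grounding them into infinitary formulas. For a fragment without aggregates, disjunction, pools or compound terms, Hansen and Lierler obtained the same answer sets without grounding, by applying the SM operator to a two-sorted first-order theory. We extend their theorem to every Abstract Gringo program over the five built-in aggregates, with unrestricted recursion and possibly infinite aggregated sets. The operator and the sorts are unchanged, and each aggregate atom needs one auxiliary predicate, defined within the theory. We also find the exact limit of this approach. In the language with compound terms, an aggregate admits such a semantics with uniquely defined auxiliary predicates if and only if its graph is $\Sigma^1_1$ (existential second-order definable) for every bound on the length of tuples. In the language without compound terms, and with uniqueness dropped, one binary auxiliary predicate suffices for the built-in aggregates, and no number of unary ones does.

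## 1 Introduction

In Answer Set Programming (ASP), a search problem is described by rules, and a solver computes the stable models of that description. Since rules are close to logical formulas, one can hope to prove a program correct for all of its inputs at once [3]. Such proofs need a logical account of the constructs that programmers use, including the ways in which these constructs interact.

Aggregates are the hardest constructs to account for. Listing 1 says that an agent joins a coalition once all of its mentors have joined and its net sympathy for the members covers half of its cost.

*Listing 1. Coalition formation.*
```
joins(X) :- cost(X,C); joins(Y) : mentor(X,Y);
            #sum{  V,Y : joins(Y), likes(X,Y,V);
                  -V,Y : joins(Y), dislikes(X,Y,V) } >= C/2.
```

This rule, our running example, contains a conditional literal, integer division, and recursion through a sum with weights of both signs.

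The reference semantics for such rules is Abstract Gringo (AG) [12], which grounds a program into infinitary propositional formulas. The SM operator of Ferraris, Lee and Lifschitz [10] avoids grounding: it turns a first-order sentence into a second-order sentence describing its stable models. Hansen and Lierler [13, Theorem 2], building on the translation $\tau^*$ of [20], proved that the two approaches agree on programs with conditional literals and arithmetic. Their formulas have only two sorts, terms and integers. Their programs have no aggregates, disjunction, pools or compound terms.

Earlier first-order treatments of aggregates either restrict the aggregates or enlarge the logic. Lee, Lifschitz and Palla [17] handle counting with fixed bounds. Lifschitz [19] and Fandinno and Lifschitz [7] handle *count* with variable bounds in two sorts, under a semantics that differs from AG on infinite sets. Lee and Meng [18] add generalized quantifiers. Fandinno, Hansen and Lierler [6] add sorts for tuples and sets, and exclude positive recursion through aggregates. Fandinno and Hansen [5] remove that restriction by means of intensional functions.

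The closest correspondence theorem that we know of is due to Cabalar et al. [2, Theorem 2]. It covers recursive *count* and *sum* atoms with one element, addition, compound terms, and conditional literals with head $\bot$. It uses partial intensional functions and a sort ranging over all sets of tuples, and its standard interpretations have *count* and *sum* built in. (That paper also treats user-defined intensional functions, which we do not.)

We show that the two-sorted setting of [13] is already sufficient, and we determine how far it reaches.

- **Theorem 1** extends the correspondence to all AG programs over *count*, *sum*, *sum+*, *min* and *max*, for any choice of intensional predicates. The translation proceeds rule by rule and has polynomial size. It adds one predicate per aggregate atom, and standard interpretations assume nothing about that predicate.
- **Theorem 2** concerns the arbitrary aggregate functions that AG permits. When compound terms are available, the correspondence extends to an aggregate, with uniquely defined auxiliary predicates, exactly when the aggregate is $\Sigma^1_1$.
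- **Theorem 3** shows that auxiliary predicates are unavoidable over the terms of [13]. Even with uniqueness dropped, the least auxiliary arity that suffices there for the built-in aggregates is two.

Our auxiliary predicate for built-in aggregates is a weighted version of the *Start* predicate of [7]. The proof of Theorem 2 combines classical tools from the theory of inductive definitions [22] with saturation [4], which Alviano, Faber and Gebser [1] applied to ground aggregates.

Section 2 fixes the syntax, Section 3 gives the translation, and Section 4 recalls the AG semantics. Section 5 contains the theorems. The propositions supporting them are proved in the Appendix.

## 2 Syntax of Logic Programs

*Terms* are built from numerals, symbolic constants, variables (countably infinitely many of each) and the symbols $\mathit{inf}$, $\mathit{sup}$. They are closed under the operations $+,-,\times,/,\backslash,..$ and $|\cdot|$, and under forming *compound terms* $f(t_1,\dots,t_n)$ and $\langle t_1,\dots,t_n\rangle$, where $f$ is a symbolic constant. We identify numerals with integers. A term with no variables and no operations is *precomputed*.

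We consider two dialects. The *full* dialect allows compound terms, as AG does. The *flat* dialect forbids them, as [13] does. We write $\mathbb U$ for the set of precomputed terms of the dialect in use. A total order on $\mathbb U$ is fixed, with least element $\mathit{inf}$, greatest element $\mathit{sup}$, and the numerals in their usual order. In the flat dialect, numerals precede symbolic constants.

The remaining expressions are as follows.

- An *atom* is $p(\mathbf t_1;\dots;\mathbf t_n)$, where $n\ge1$ and the $\mathbf t_i$ are tuples of terms, together called a *pool*.
- A *basic literal* is $\nu A$ for an atom $A$. Throughout, $\nu$ stands for zero, one or two negations.
- A *comparison* is $t_1\prec t_2$, where $\prec$ is one of $=,\ne,<,>,\le,\ge$. A *condition* $\mathbf L$ is a list of basic literals and comparisons.
- A *conditional literal* is $l:\mathbf L$, where $l$ is a basic literal, a comparison or $\bot$. It is written $l$ when $\mathbf L$ is empty.
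- An *aggregate literal* is $\nu E$, where the *aggregate atom* $E$ has the form
$$\alpha\{\mathbf t_1:\mathbf L_1;\dots;\mathbf t_n:\mathbf L_n\}\ \prec_1u_1,\dots,\prec_gu_g.\tag{1}$$
Here $\alpha$ is an aggregate name, $g\in\{1,2\}$, and the terms $\mathbf u=u_1,\dots,u_g$ are the *guards*. We move left guards to the right.

A *rule* is $\mathit{Hd}\leftarrow B_1,\dots,B_m$, where each $B_i$ is a conditional or aggregate literal. Its head $\mathit{Hd}$ is either $\{A\}$ for an atom $A$, or a possibly empty disjunction of basic literals and comparisons. A variable is *global* in the rule if it occurs in the head, in a guard, or in $l$ but not in $\mathbf L$ for some body member $l:\mathbf L$. Programs are finite sets of rules.

The other constructs of AG reduce to these. Head aggregates and lparse-style expressions are abbreviations [12, Section 3]. A strongly negated predicate $\tilde p$ is a new predicate subject to the constraint $\leftarrow p(\mathbf X),\tilde p(\mathbf X)$.

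Each aggregate name $\alpha$ comes with a function $\widehat\alpha$ from sets of tuples over $\mathbb U$ to $\mathbb U$. The *weight* of a tuple is its first member if that is a numeral, and $0$ otherwise. The five *built-in* functions of [12] follow one pattern.

| $\alpha$ | relevant tuples | $y_0$ | update of $y$ by a tuple $\mathbf r$ | $y_\infty$ |
|---|---|---|---|---|
| *count* | all | $0$ | $y+1$ | $\mathit{sup}$ |
| *sum* | weight $\ne0$ | $0$ | $y+r_1$ | $0$ |
| *sum+* | weight $>0$ | $0$ | $y+r_1$ | $\mathit{sup}$ |
| *min* | nonempty | $\mathit{sup}$ | $\min(y,r_1)$ | $\mathit{inf}$ |
| *max* | nonempty | $\mathit{inf}$ | $\max(y,r_1)$ | $\mathit{sup}$ |

A set with infinitely many relevant tuples has value $y_\infty$. The value of any other set is obtained by updating $y_0$ by its relevant tuples, in any order.

## 3 Semantics via the SM Operator

### 3.1 Translation $\tau^*$ with Aggregates

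**Preliminaries: The Target Language.** The signature $\sigma_0$ has a program sort and an integer subsort. It contains the precomputed terms, the comparison symbols, the integer functions $+,-,\times,|\cdot|$ and, in the full dialect, the constructors of compound terms. Variants of $I,J$ are integer variables, and all other variables have the program sort. The signature $\sigma_\Pi$ adds to $\sigma_0$ the predicate symbols of a program $\Pi$. Every predicate that we add takes arguments of the program sort.

An interpretation is *standard* if its universes are $\mathbb U$ and the set of numerals, and the symbols of $\sigma_0$ have their intended meaning. We identify it with the set of precomputed atoms, over the added predicates, that it makes true. Formulas over $\sigma_0$ are called *rigid*, since all standard interpretations agree on them.

**Preliminaries: Values of Terms.** For each binary operation $\circ$, fix a rigid formula $O_\circ(I,J,Z)$ saying that $Z$ is a value of $I\circ J$. For instance, $O_+$ is $Z=I+J$, and $O_{..}$ is $\exists I'(Z=I'\wedge I\le I'\le J)$. Formulas for division and remainder are given in [13]. Division rounds toward zero there and downward in [12], and our results hold under either convention. The rigid formula $\mathit{val}_t(Z)$ is

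- $Z=t$, if $t$ is a numeral, symbolic constant, variable, $\mathit{inf}$ or $\mathit{sup}$;
- $\exists IJ(\mathit{val}_{t_1}(I)\wedge\mathit{val}_{t_2}(J)\wedge O_\circ(I,J,Z))$, if $t$ is $t_1\circ t_2$;
- $\exists I(\mathit{val}_{t_1}(I)\wedge Z=|I|)$, if $t$ is $|t_1|$;
- $\exists\mathbf V(\mathit{val}_{\mathbf t}(\mathbf V)\wedge Z=f(\mathbf V))$, if $t$ is $f(\mathbf t)$, and similarly for $\langle\mathbf t\rangle$.

For tuples, $\mathit{val}_{\mathbf t}(\mathbf V)$ is the componentwise conjunction. Variables introduced by a translation are always fresh.

**Templates.** Fix $k\ge1$. The *code* of a tuple $\mathbf t$ of length $j\le k$ is the $(k+1)$-tuple
$$\mathit{code}(\mathbf t)=(j,t_1,\dots,t_j,0,\dots,0).$$
For $S\subseteq\mathbb U^{k+1}$, let $\alpha_k(S)$ be the value of $\widehat\alpha$ on the set of tuples whose codes lie in $S$. We write $\mathbf W$ for $W_0,\dots,W_k$.

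**Definition 1.** A *$k$-template* consists of a sentence $\mathit{Def}$ and a formula $\mathit{Neq}(Y)$ over the extension of $\sigma_0$ by a $(k+1)$-ary predicate $s$ and finitely many *auxiliary* predicates.

Informally, $\mathit{Def}$ defines the auxiliary predicates from $s$, and $\mathit{Neq}(Y)$ says that the aggregate of $s$ differs from $Y$. We use inequality because a stability test looks at two sets of atoms, on which the aggregate may take different values. Each guard can be enforced on both values by excluding every $Y$ that violates it.

Let $\alpha$ be built-in. The table in Section 2 gives two rigid formulas. The formula $\mathit{rel}(\mathbf W)$ says that $\mathbf W$ codes a relevant tuple. The formula $\mathit{upd}(\mathbf W,Y',Y)$ says that updating $Y'$ by this tuple gives $Y$; for *sum* it is $\exists IJ(Y'=I\wedge W_1=J\wedge Y=I+J)$. Let $\mathbf W'<\mathbf W$ be the rigid formula for the lexicographic order.

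The *built-in $k$-template* for $\alpha$ has one auxiliary predicate $a$. Its sentence $\mathit{Def}$ is the universal closure of
$$\begin{aligned}a(X,\mathbf W,Y)\leftrightarrow{}&s(\mathbf W)\wedge\mathit{rel}(\mathbf W)\wedge\big[\,(X=1\wedge\mathit{upd}(\mathbf W,y_0,Y))\ \vee\\&\exists I\mathbf W'Y'\,(I\ge1\wedge X=I+1\wedge\mathbf W'<\mathbf W\wedge a(I,\mathbf W',Y')\wedge\mathit{upd}(\mathbf W,Y',Y))\,\big].\end{aligned}\tag{2}$$
Let $\mathit{Sub}(I,Y)$ abbreviate $(I=0\wedge Y=y_0)\vee\exists\mathbf W\,a(I,\mathbf W,Y)$. It says that some set of $I$ relevant members of $s$ has value $Y$. The formula $\mathit{Neq}(Y)$ is
$$\forall I\big(\mathit{Sub}(I,Y)\to\exists Y'\mathit{Sub}(I+1,Y')\big)\ \wedge\ \big(Y=y_\infty\to\neg\forall I(I\ge0\to\exists Y'\mathit{Sub}(I,Y'))\big).\tag{3}$$

**Translation $\tau^*$.** Choose a $k$-template for every aggregate name and every $k$, taking the built-in templates for the built-in names. Let $R$ be a rule with global variables $\mathbf Z$. Basic literals and comparisons have a body translation $\tau^B$ and a head translation $\tau^H$:
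$$\begin{aligned}\tau^B(\nu\,p(\mathbf t_1;\dots;\mathbf t_n))&=\textstyle\bigvee_i\exists\mathbf V(\mathit{val}_{\mathbf t_i}(\mathbf V)\wedge\nu\,p(\mathbf V)),\\ \tau^H(\nu\,p(\mathbf t_1;\dots;\mathbf t_n))&=\textstyle\bigwedge_i\forall\mathbf V(\mathit{val}_{\mathbf t_i}(\mathbf V)\to\nu\,p(\mathbf V)),\\ \tau^B(t_1\prec t_2)&=\exists V_1V_2(\mathit{val}_{t_1,t_2}(V_1,V_2)\wedge V_1\prec V_2),\\ \tau^H(t_1\prec t_2)&=\forall V_1V_2(\mathit{val}_{t_1,t_2}(V_1,V_2)\to V_1\prec V_2).\end{aligned}$$
A condition is translated by $\tau^B$ as a conjunction, a disjunctive head is translated by $\tau^H$ as a disjunction, and $\bot$ is unchanged. The formula $\tau^H(\{A\})$ is $\tau^H(A)$ with $p(\mathbf V)\vee\neg p(\mathbf V)$ in place of $p(\mathbf V)$. As in [13],
$$\tau^B(l:\mathbf L)=\forall\mathbf X(\tau^B(\mathbf L)\to\tau^B(l)),$$
where $\mathbf X$ lists the variables of $l:\mathbf L$ outside $\mathbf Z$.

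Now let $E$ be an occurrence of (1) in $R$. Let $k$ be the least positive integer bounding the lengths of the $\mathbf t_i$, and let $\mathbf X_i$ list the variables of $\mathbf t_i:\mathbf L_i$ outside $\mathbf Z$. Put
$$M_E(\mathbf Z,\mathbf W)=\textstyle\bigvee_i\exists\mathbf X_i\big(\mathit{val}_{\mathit{code}(\mathbf t_i)}(\mathbf W)\wedge\tau^B(\mathbf L_i)\big).$$
In the $k$-template of $\alpha$, replace each atom $s(\mathbf t)$ by $M_E(\mathbf Z,\mathbf t)$, and each auxiliary atom $a(\mathbf t)$ by $a_E(\mathbf Z,\mathbf t)$, where $a_E$ is a new predicate reserved for this occurrence. Call the results $\mathit{Def}_E(\mathbf Z)$ and $\mathit{Neq}_E(\mathbf Z,Y)$. Then
$$\tau^B(\nu E)=\exists\mathbf V\Big(\mathit{val}_{\mathbf u}(\mathbf V)\wedge\nu\,\forall Y\big((\textstyle\bigwedge_{j\le g}Y\prec_jV_j)\vee\mathit{Neq}_E(\mathbf Z,Y)\big)\Big).\tag{4}$$

Finally, $\tau^*R$ is $\forall\mathbf Z(\tau^B(B_1)\wedge\dots\wedge\tau^B(B_m)\to\tau^H(\mathit{Hd}))$. Let $\mathit{Def}(\Pi)$ be the conjunction of the sentences $\forall\mathbf Z\,\mathit{Def}_E(\mathbf Z)$ over all occurrences $E$ in $\Pi$, and let
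$$\tau^*\Pi=\mathit{Def}(\Pi)\wedge\textstyle\bigwedge_{R\in\Pi}\tau^*R.$$
A built-in $k$-template has size $O(k^2)$. So if $\Pi$ uses only built-in aggregates, the size of $\tau^*\Pi$ is polynomial in that of $\Pi$.

*Example 1.* In Listing 1, $\mathbf Z$ is $X,C$ and $k=2$. The formula $M_E$ simplifies to
$$W_0=2\wedge\mathit{joins}(W_2)\wedge\big(\mathit{likes}(X,W_2,W_1)\vee\exists I(W_1=-I\wedge\mathit{dislikes}(X,W_2,I))\big).$$
The rule becomes the universal closure of
$$\begin{aligned}&\mathit{cost}(X,C)\wedge\forall Y(\mathit{mentor}(X,Y)\to\mathit{joins}(Y))\\&\quad\wedge\exists V\big(\mathit{val}_{C/2}(V)\wedge\forall Y(Y\ge V\vee\mathit{Neq}_E(X,C,Y))\big)\to\mathit{joins}(X).\end{aligned}$$

### 3.2 Answer Sets via Two-sorted SM

**Preliminaries: The SM Operator.** Let $\mathbf p$ be a list of predicates outside $\sigma_0$, called *intensional*. For a sentence $F$, the formula $\mathrm{SM}_{\mathbf p}[F]$ is
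$$F\wedge\neg\exists\mathbf v(\mathbf v<\mathbf p\wedge F^*(\mathbf v)).$$
Here $\mathbf v$ is a list of predicate variables, and $\mathbf v<\mathbf p$ expresses componentwise inclusion, strict in some component. The map $F\mapsto F^*$ replaces $\mathbf p$ by $\mathbf v$ in atoms, commutes with $\wedge,\vee,\forall,\exists$, and sends $F\to G$ to $(F^*\to G^*)\wedge(F\to G)$ [10].

**Definition 2.** Let $\mathbf p$ list some predicate symbols of $\Pi$, and let $\mathbf a$ list the auxiliary predicates of $\tau^*\Pi$. A *$\mathbf p$-answer set* of $\Pi$ is the restriction to $\sigma_\Pi$ of a standard model of $\mathrm{SM}_{\mathbf p,\mathbf a}[\tau^*\Pi]$. If $\mathbf p$ lists all predicate symbols of $\Pi$, we call it an *answer set*.

## 4 Review: Semantics via Infinitary Propositional Logic

### 4.1 Infinitary Here-and-there

Infinitary formulas [23] are built from precomputed atoms, to a finite depth, by implication and by conjunction and disjunction of arbitrary sets. The empty disjunction is $\bot$, and $\neg P$ is $P\to\bot$.

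An *ht-interpretation* is a pair $\langle H,T\rangle$ of sets of atoms, its *worlds*, with $H\subseteq T$. It satisfies an atom if the atom is in $H$, and it treats conjunctions and disjunctions in the usual way. It satisfies $P\to Q$ if $T\models P\to Q$ classically and, in addition, $\langle H,T\rangle\not\models P$ or $\langle H,T\rangle\models Q$. We use three familiar properties without comment:

- $\langle T,T\rangle\models P$ iff $T\models P$;
- $\langle H,T\rangle\models P$ implies $T\models P$;
- $\langle H,T\rangle\models\neg P$ iff $T\not\models P$.

A model $T$ of a set of formulas is *stable* if no $\langle H,T\rangle$ with $H\subsetneq T$ satisfies that set.

### 4.2 Translation $\tau$ and Gringo Answer Sets

We follow the corrected version of [12]. A ground term $t$ has a set $[t]$ of *values*. A precomputed term is its own only value. An operation is applied in all possible ways to the integer values of its arguments, and a constructor to all values of its arguments. The values of a tuple are the tuples of values of its members, and $[\mathbf t_1;\dots;\mathbf t_n]=\bigcup_i[\mathbf t_i]$.

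Up to ht-equivalence, the translations $\tau_\vee$ and $\tau_\wedge$ of a ground basic literal $\nu\,p(\dots)$ are the disjunction and the conjunction of the formulas $\nu\,p(\mathbf r)$ over all values $\mathbf r$ of its pool. For a ground comparison, $\tau_\vee$ (respectively $\tau_\wedge$) is $\top$ if it holds for some (respectively all) values of its sides, and $\bot$ otherwise. On a condition, $\tau_\vee$ is the conjunction of its results on the members, and $\tau_\vee\bot=\bot$.

An *instance* of a rule substitutes precomputed terms for its global variables. Within an instance, $\tau(l:\mathbf L)$ is the conjunction of $\tau_\vee(\mathbf L\theta)\to\tau_\vee(l\theta)$ over all substitutions $\theta$ of precomputed terms for the variables remaining in $l:\mathbf L$.

For an aggregate atom $E$ of the form (1) in an instance, let $\Omega$ be the set of pairs $(i,\theta)$ in which $\theta$ substitutes precomputed terms for the variables of $\mathbf t_i:\mathbf L_i$. For $\Delta\subseteq\Omega$, put $[\Delta]=\bigcup_{(i,\theta)\in\Delta}[\mathbf t_i\theta]$. We say that $\Delta$ *justifies* $E$ for $\mathbf r\in\mathbb U^g$ if $\widehat\alpha([\Delta])\prec_jr_j$ for every $j\le g$. The formula $\tau_{\mathbf r}E$ is the conjunction of
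$$\bigwedge_{(i,\theta)\in\Delta}\tau_\vee(\mathbf L_i\theta)\ \to\bigvee_{(i,\theta)\in\Omega\setminus\Delta}\tau_\vee(\mathbf L_i\theta)\tag{5}$$
over all $\Delta$ that do not justify $E$ for $\mathbf r$. Then $\tau(\nu E)=\bigvee_{\mathbf r\in[\mathbf u]}\nu\,\tau_{\mathbf r}E$.

A head $l_1\vee\dots\vee l_j$ becomes $\tau_\wedge l_1\vee\dots\vee\tau_\wedge l_j$. A head $\{p(\dots)\}$ becomes the conjunction of $p(\mathbf r)\vee\neg p(\mathbf r)$ over the values of its pool. An instance becomes the implication from the conjunction of its translated body to its translated head. The set $\tau R$ collects these implications for all instances of $R$, and $\tau\Pi=\bigcup_{R\in\Pi}\tau R$.

**Definition 3.** The *gringo answer sets* of $\Pi$ are the stable models of $\tau\Pi$.

## 5 Connecting the Semantics

### 5.1 Preliminaries: Here-and-there for First-order Sentences

Over standard interpretations, a sentence can be read as an infinitary formula. Quantifiers become conjunctions and disjunctions, terms are evaluated, and rigid atoms become $\top$ or $\bot$. This defines $\langle H,T\rangle\models F$ for sentences $F$. From now on, all interpretations are standard. An *expansion* of an interpretation or ht-interpretation is one over additional predicates that restricts to it.

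**Fact 1** ([10, 23]; for two sorts, [8, Proposition 2]). *$T\models\mathrm{SM}_{\mathbf p}[F]$ iff $T\models F$ and there is no $H\subsetneq T$ that agrees with $T$ outside $\mathbf p$ and satisfies $\langle H,T\rangle\models F$.*

### 5.2 The Correspondence

**Definition 4.** A $k$-template is *correct* for $\alpha$ if every ht-interpretation of $\sigma_0\cup\{s\}$, with extents $S^H\subseteq S^T$ for $s$, satisfies two conditions.

1. It has exactly one expansion to the auxiliary predicates that satisfies $\mathit{Def}$.
2. For every $y\in\mathbb U$, this expansion satisfies $\mathit{Neq}(y)$ iff $y\notin\{\alpha_k(S^H),\alpha_k(S^T)\}$.

**Proposition 1.** *In both dialects, the built-in templates are correct.*

Correct templates preserve the ht-models of each rule.

**Proposition 2.** *Let $\Pi$ be a program of either dialect, translated with correct templates.*

*(a) Every ht-interpretation $\langle H,T\rangle$ of $\sigma_\Pi$ has exactly one expansion $\langle H,T\rangle^+$ that satisfies $\mathit{Def}(\Pi)$. Its second world $T^+$ depends only on $T$, and $\langle T,T\rangle^+=\langle T^+,T^+\rangle$.*

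*(b) For every rule $R$ of $\Pi$, $\langle H,T\rangle^+\models\tau^*R$ iff $\langle H,T\rangle\models\tau R$.*

For a list $\mathbf p$ of predicate symbols of $\Pi$, let $\Pi_{\mathbf p}$ be $\Pi$ together with the choice rule $\{q(\mathbf X)\}$ for each predicate symbol $q$ of $\Pi$ outside $\mathbf p$.

**Theorem 1.** *Let $\Pi$ be a program of either dialect that uses only built-in aggregates or, more generally, is translated with correct templates. For every list $\mathbf p$ of its predicate symbols, restriction to $\sigma_\Pi$ is a bijection from the standard models of $\mathrm{SM}_{\mathbf p,\mathbf a}[\tau^*\Pi]$ onto the gringo answer sets of $\Pi_{\mathbf p}$. In particular, the answer sets of $\Pi$ are exactly its gringo answer sets.*

*Proof.* By Proposition 1, the templates are correct in both cases. By Proposition 2(a), each model of $\tau^*\Pi$ is $T^+$ for its restriction $T$, so restriction is injective. Moreover, the ht-models of $\mathit{Def}(\Pi)$ with second world $T^+$ are the pairs $\langle H,T\rangle^+$ with $H\subseteq T$, and such a pair has equal worlds iff $H=T$.

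Call $H$ a *competitor* if $H\subsetneq T$ and $H$ agrees with $T$ outside $\mathbf p$. Then $T^+\models\mathrm{SM}_{\mathbf p,\mathbf a}[\tau^*\Pi]$

- iff $T^+\models\tau^*\Pi$, and $\langle H,T\rangle^+\not\models\tau^*\Pi$ for every competitor $H$ (Fact 1);
- iff $T\models\tau\Pi$, and $\langle H,T\rangle\not\models\tau\Pi$ for every competitor $H$ (Proposition 2(b));
- iff $T$ is a stable model of $\tau\Pi_{\mathbf p}$.

The last step holds because $\langle H,T\rangle$ satisfies the added choice rules iff its worlds agree outside $\mathbf p$. ∎

For programs in the language of [13], $\mathit{Def}(\Pi)$ is empty. Our $\tau^*R$ is then ht-equivalent to the translation given there: it only moves the quantifier over head values inward and writes $p\vee\neg p$ for $\neg\neg p\to p$. Thus Theorem 1 contains [13, Theorem 2].

Two sets of infinitary formulas are strongly equivalent iff they have the same ht-models [14, Theorem 3]. Applying Proposition 2 to $\Pi_1\cup\Pi_2$ therefore gives a first-order criterion.

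**Corollary 1.** *Let $\Pi_1,\Pi_2$ be translated with correct templates. Then $\tau\Pi_1$ and $\tau\Pi_2$ are strongly equivalent iff $\bigwedge_{R\in\Pi_1}\tau^*R$ and $\bigwedge_{R\in\Pi_2}\tau^*R$ are satisfied by the same standard ht-models of $\mathit{Def}(\Pi_1\cup\Pi_2)$.*

### 5.3 The Aggregates That Admit a Correspondence

AG allows $\widehat\alpha$ to be any function. We now determine the functions to which Theorem 1 applies. To show that the answer does not depend on the use of templates, we also consider translations that need not be modular or computable.

**Definition 5.** An *SM-characterization* of $\Pi$ consists of sentences $D,F$ over $\sigma_\Pi$ and finitely many new predicates, and a list $\mathbf q$ of intensional predicates, with the following property. Every standard interpretation $T$ of $\sigma_\Pi$ has exactly one expansion satisfying $D$, and this expansion satisfies $\mathrm{SM}_{\mathbf q}[D\wedge F]$ iff $T$ is a gringo answer set of $\Pi$.

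**Definition 6.** An aggregate name $\alpha$ is $\Sigma^1_1$ if, for each $k\ge1$, there is a first-order formula $G(Y)$ over $\sigma_0$, $s$ and further predicates $\mathbf b$ with the following property. For all $S\subseteq\mathbb U^{k+1}$ and $y\in\mathbb U$, $\alpha_k(S)=y$ iff $\exists\mathbf b\,G(y)$ is true in the standard interpretation where $s$ has extent $S$.

For example, the product and the rounded average of the weights are $\Sigma^1_1$, with any fixed default value where they are undefined. The predicates $\mathbf b$ supply an enumeration of the set and the partial results.

**Proposition 3.** *In the full dialect, every $\Sigma^1_1$ aggregate name has a correct $k$-template for every $k$.*

**Theorem 2.** *In the full dialect, the following are equivalent for every aggregate name $\alpha$.*

*(a) $\alpha$ is $\Sigma^1_1$.*

*(b) $\alpha$ has a correct $k$-template for every $k$.*

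*(c) Every program with no aggregate name other than $\alpha$ has an SM-characterization.*

*Proof.* Proposition 3 gives (a)⇒(b). For (b)⇒(c), take $D=\mathit{Def}(\Pi)$ and $F=\bigwedge_R\tau^*R$, and apply Proposition 2(a) and Theorem 1.

Assume (c) and fix $k$. Consider the program
$$\{s(W_0,\dots,W_k)\},\qquad q(Y)\leftarrow\alpha\{e_0;\dots;e_k\}=Y,$$
where $e_j$ is $W_1,\dots,W_j:s(\mathit{code}(W_1,\dots,W_j))$. The first rule says that $s$ has the same extent $S$ in both worlds. By Lemma 1 in the Appendix, the second rule then says that $q(\alpha_k(S))\in H$. So the gringo answer sets are the interpretations in which $s$ has an arbitrary extent $S$ and $q$ has extent $\{\alpha_k(S)\}$.

Take an SM-characterization of this program. In $D\wedge\neg\mathrm{SM}_{\mathbf q}[D\wedge F]$, quantify the new predicates existentially and replace each atom $q(t)$ by $t=Y$. Since $D$ has exactly one solution, the result expresses $\alpha_k(S)\ne Y$. The negation of an SM formula is existential second-order, so the result is equivalent to some $\exists\mathbf b\,G(Y)$ with $G$ first-order.

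Hence $\alpha_k(S)=Y$ is expressed by $\forall Y'(Y'=Y\vee\exists\mathbf b\,G(Y'))$. Giving each predicate in $\mathbf b$ an extra argument for $Y'$ moves $\exists\mathbf b$ to the front, which proves (a). ∎

*Example 2.* Let an aggregate return $1$ if the pairs of natural numbers in its argument form a well-founded relation, and $0$ otherwise. A first-order condition on relations over a fixed countable structure is Borel, so a $\Sigma^1_1$ condition is analytic. The set of well-founded relations is not analytic [15, Sections 27 and 32]. Thus some program with this aggregate has no SM-characterization.

### 5.4 The Need for Auxiliary Predicates

The translation of [13] adds no predicates. This feature cannot survive the addition of aggregates, even under a weaker requirement than Definition 5. Say that a sentence $F$ over $\sigma_\Pi$ and finitely many new predicates *yields* $\Pi$ if, for some $\mathbf q$, the restrictions to $\sigma_\Pi$ of the standard models of $\mathrm{SM}_{\mathbf q}[F]$ are exactly the gringo answer sets of $\Pi$.

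**Proposition 4.** *In both dialects, every program with only built-in aggregates is yielded by a sentence with a single new predicate, which is binary.*

**Theorem 3.** *In the flat dialect, one new binary predicate suffices to yield any program with only built-in aggregates. No sentence whose new predicates all have arity at most one yields the program*
$$\{p(X)\},\qquad q(Y)\leftarrow\mathit{count}\{X:p(X)\}=Y.$$

*Proof.* The first claim is Proposition 4. Suppose that $F$ contradicts the second. Quantifying the new predicates of $\mathrm{SM}_{\mathbf q}[F]$ existentially gives a monadic second-order sentence $\Psi$ that defines the gringo answer sets. Rewrite $\Psi$ in a finite relational vocabulary, using the graphs of the arithmetic functions and unary relations for the integer sort and for the constants in $\Psi$. Let $d$ be the quantifier rank of the result.

Split $\mathbb U$ into a lower part, consisting of $\mathit{inf}$ and the numerals, and an upper part, consisting of the symbolic constants and $\mathit{sup}$. Only the order relates the two parts, so every standard interpretation is their ordered sum. By the Feferman–Vaught theorem for monadic second-order logic [21], the rank-$d$ theory of an ordered sum is determined by the rank-$d$ theories of its summands.

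There are finitely many such theories. So there are finite sets $P,P'$ of symbolic constants, of different sizes, that give the upper part the same theory when used as the extent of $p$, with $q$ empty. On the lower part, let $p$ be empty and let $q$ hold of $|P|$ only. The two resulting interpretations agree on $\Psi$, but only the one built from $P$ is a gringo answer set. This is a contradiction. ∎

## 6 Conclusions and Future Work

The SM operator over terms and integers describes the gringo answer sets of every AG program with built-in aggregates. Sorts for sets and intensional functions are not needed for this purpose. With compound terms and uniquely defined auxiliary predicates, the aggregates that can be handled are exactly the $\Sigma^1_1$ ones. Since the translation preserves ht-models and allows extensional predicates, it supports reasoning about strong equivalence and about programs with unspecified input.

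Some questions remain. Our proof of Proposition 3 uses compound terms to form lists, and we do not know whether that proposition holds in the flat dialect. Clingo also accepts conditional literals in disjunctive heads, which lie outside AG and are not treated here. Finally, reasoning with (2) calls for induction, and we have not tested how well automated provers handle it.

## References

1. Alviano, M., Faber, W., Gebser, M.: Rewriting recursive aggregates in answer set programming: back to monotonicity. Theory Pract. Log. Program. 15 (2015)
2. Cabalar, P., Fandinno, J., Gryzen, J., Hansen, Z., Pandey, R.: Answer set programs with intensional functions and aggregates. arXiv:2612.08207 (2026)
3. Cabalar, P., Fandinno, J., Lierler, Y.: Modular answer set programming as a formal specification language. Theory Pract. Log. Program. 20 (2020)
4. Eiter, T., Gottlob, G.: On the computational cost of disjunctive logic programming: propositional case. Ann. Math. Artif. Intell. 15 (1995)
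5. Fandinno, J., Hansen, Z.: Recursive aggregates as intensional functions in answer set programming: semantics and strong equivalence. In: AAAI (2025). arXiv:2412.10975
6. Fandinno, J., Hansen, Z., Lierler, Y.: Axiomatization of aggregates in answer set programming. In: AAAI (2022)
7. Fandinno, J., Lifschitz, V.: Deductive systems for logic programs with counting. arXiv:2511.19565 (2025)
8. Fandinno, J., Lifschitz, V., Lühne, P., Schaub, T.: Verifying tight logic programs with anthem and vampire. Theory Pract. Log. Program. 20 (2020)
9. Ferraris, P.: Logic programs with propositional connectives and aggregates. ACM Trans. Comput. Log. 12 (2011)
10. Ferraris, P., Lee, J., Lifschitz, V.: Stable models and circumscription. Artif. Intell. 175 (2011)
11. Friedman, H.: Classically and intuitionistically provably recursive functions. In: Higher Set Theory. Springer (1978)
12. Gebser, M., Harrison, A., Kaminski, R., Lifschitz, V., Schaub, T.: Abstract Gringo. Theory Pract. Log. Program. 15 (2015). Corrected version: arXiv:1507.06576
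13. Hansen, Z., Lierler, Y.: SM-based semantics for answer set programs containing conditional literals and arithmetic. arXiv (November 2025)
14. Harrison, A., Lifschitz, V., Pearce, D., Valverde, A.: Infinitary equilibrium logic and strongly equivalent logic programs. Artif. Intell. 246 (2017)
15. Kechris, A.: Classical Descriptive Set Theory. Springer (1995)
16. Kolaitis, P.: Implicit definability on finite structures and unambiguous computations. In: LICS (1990)
17. Lee, J., Lifschitz, V., Palla, R.: A reductive semantics for counting and choice in answer set programming. In: AAAI (2008)
18. Lee, J., Meng, Y.: Two new definitions of stable models of logic programs with generalized quantifiers. arXiv:1301.1393 (2013)
19. Lifschitz, V.: Strong equivalence of logic programs with counting. Theory Pract. Log. Program. 22 (2022). arXiv:2205.07783
20. Lifschitz, V., Lühne, P., Schaub, T.: Verifying strong equivalence of programs in the input language of gringo. In: LPNMR (2019)
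21. Makowsky, J.: Algorithmic uses of the Feferman–Vaught theorem. Ann. Pure Appl. Log. 126 (2004)
22. Moschovakis, Y.: Elementary Induction on Abstract Structures. North-Holland (1974)
23. Truszczyński, M.: Connecting first-order ASP and the logic FO(ID) through reducts. In: Correct Reasoning. Springer (2012)

## Appendix A. Proofs of Propositions 1–4

### A.1 Preliminaries: Basic Facts

Call a formula *positive* if it is built from atoms and rigid formulas by $\wedge,\vee,\forall,\exists$. The next fact follows by structural induction and the clause for implication.

**Fact 2.** *$\langle H,T\rangle$ satisfies a positive sentence iff $H$ satisfies it classically. It satisfies the universal closure of an implication between positive formulas iff both $H$ and $T$ satisfy it classically.*

The following lemma is essentially due to Ferraris [9]. In the notation of Section 4.2, put
$$\Delta^H=\{(i,\theta)\in\Omega:\langle H,T\rangle\models\tau_\vee(\mathbf L_i\theta)\},\qquad\Delta^T=\{(i,\theta)\in\Omega:T\models\tau_\vee(\mathbf L_i\theta)\}.$$

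**Lemma 1.** *$\langle H,T\rangle\models\tau_{\mathbf r}E$ iff both $\Delta^H$ and $\Delta^T$ justify $E$ for $\mathbf r$.*

*Proof.* The world $T$ falsifies (5) iff $\Delta=\Delta^T$. The pair $\langle H,T\rangle$ satisfies the antecedent of (5) but not its consequent iff $\Delta=\Delta^H$. So (5) fails in $\langle H,T\rangle$ for exactly these sets $\Delta$. ∎

### A.2 Proof of Proposition 1

*The expansion.* Both sides of (2) are positive. By Fact 2, an expansion satisfies $\mathit{Def}$ iff each of its worlds does so classically.

Consider a world where $s$ has extent $S$, and let $Q(S)$ be the set of codes of relevant tuples in $S$. Formula (2) makes $a(x,\mathbf w,y)$ false unless $x$ is a positive integer. It determines the case $x=1$ outright, and the case $x=n+1$ from the case $x=n$. Hence it has exactly one solution. By induction on $n\ge1$, in this solution $a(n,\mathbf w,y)$ holds iff some $n$-element subset of $Q(S)$ has greatest member $\mathbf w$ and value $y$ under $\alpha_k$.

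This solution grows with $S$. The solutions for $S^H$ and $S^T$ therefore form an ht-interpretation, which is the unique expansion satisfying $\mathit{Def}$.

*The formula $\mathit{Neq}$.* In each world and for every integer $n$,
$$\mathit{Sub}(n,y)\text{ holds iff some }n\text{-element subset of }Q(S)\text{ has value }y.\tag{6}$$
So the first conjunct of (3) is classically false in that world iff $Q(S)$ is finite and $\alpha_k(S)=y$. By Fact 2, it fails in the expansion iff this happens for $S^H$ or for $S^T$.

The second conjunct fails iff $y=y_\infty$ and $Q(S^T)$ is infinite. Since $Q(S^H)\subseteq Q(S^T)$, this is the same as saying that, for $S=S^H$ or $S=S^T$, the set $Q(S)$ is infinite and $\alpha_k(S)=y$. Together, the two cases show that $\mathit{Neq}(y)$ fails iff $y\in\{\alpha_k(S^H),\alpha_k(S^T)\}$. ∎

### A.3 Proof of Proposition 2

*Expressions without aggregates.* Let $\theta$ substitute precomputed terms for the variables of a term $t$. By induction on $t$, the rigid sentence $\mathit{val}_t(r)\theta$ is true iff $r\in[t\theta]$, because each clause for $\mathit{val}$ restates the corresponding clause for values.

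After such a substitution, $\exists\mathbf V(\mathit{val}_{\mathbf t}(\mathbf V)\wedge F(\mathbf V))$ is therefore ht-equivalent to the disjunction of the $F(\mathbf r)$ over $\mathbf r\in[\mathbf t\theta]$. Likewise, $\forall\mathbf V(\mathit{val}_{\mathbf t}(\mathbf V)\to F(\mathbf V))$ is ht-equivalent to their conjunction. Thus $\tau^B$ agrees with $\tau_\vee$, and $\tau^H$ with $\tau_\wedge$, on basic literals and comparisons. It follows that the two translations agree on conditions and heads. They also agree on conditional literals, since $\forall\mathbf X$ ranges over the substitutions used by $\tau$.

*Part (a).* Fix $\langle H,T\rangle$, an occurrence $E$, and values $\mathbf z$ for $\mathbf Z$. Put
$$S^H=\{\mathbf w:\langle H,T\rangle\models M_E(\mathbf z,\mathbf w)\},\qquad S^T=\{\mathbf w:T\models M_E(\mathbf z,\mathbf w)\}.$$
Then $S^H\subseteq S^T$. By the previous paragraph, these are the sets of codes of $[\Delta^H]$ and $[\Delta^T]$ for the instance of $E$ given by $\mathbf z$. Hence
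$$\alpha_k(S^H)=\widehat\alpha([\Delta^H]),\qquad\alpha_k(S^T)=\widehat\alpha([\Delta^T]).\tag{7}$$

Any expansion of $\langle H,T\rangle$ induces an ht-interpretation of the signature of the template. In it, $s$ has extents $S^H,S^T$, and each auxiliary predicate $a$ is interpreted by the section $a_E(\mathbf z,\cdot)$. By induction on formulas, the expansion satisfies $\mathit{Def}_E(\mathbf z)$ iff the induced pair satisfies $\mathit{Def}$, and similarly for $\mathit{Neq}_E(\mathbf z,y)$ and $\mathit{Neq}(y)$.

By correctness, $\mathit{Def}_E(\mathbf z)$ holds for exactly one choice of these sections. Different pairs $(E,\mathbf z)$ involve disjoint sets of auxiliary atoms, and each auxiliary atom belongs to one pair. So exactly one expansion $\langle H',T'\rangle$ satisfies $\mathit{Def}(\Pi)$.

The pair $\langle T',T'\rangle$ also satisfies $\mathit{Def}(\Pi)$, and it expands $\langle T,T\rangle$. It is therefore $\langle T,T\rangle^+$, which gives the remaining claims of (a).

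*Part (b).* Say that a sentence $F$ *matches* an infinitary formula $P$ if, for all $\langle H,T\rangle$, we have $\langle H,T\rangle^+\models F$ iff $\langle H,T\rangle\models P$. By (a), taking $H=T$ then gives $T^+\models F$ iff $T\models P$. So matching is preserved by implication and negation, as well as by conjunction and disjunction.

Let $\mathbf r\in\mathbb U^g$. By correctness and (7), $\langle H,T\rangle^+$ satisfies
$$\forall Y\big((\textstyle\bigwedge_jY\prec_jr_j)\vee\mathit{Neq}_E(\mathbf z,Y)\big)$$
iff both $\widehat\alpha([\Delta^H])$ and $\widehat\alpha([\Delta^T])$ pass all the comparisons with $\mathbf r$. By Lemma 1, this sentence matches $\tau_{\mathbf r}$ of the instance of $E$. Hence (4), at $\mathbf z$, matches $\tau$ of the instance of $\nu E$.

The head and all body members of each instance of $R$ now match, and so do the resulting implications. Taking the conjunction over all $\mathbf z$ proves (b). ∎

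### A.4 Proof of Proposition 3

A $\Sigma^1_1$ definition may have many witnesses, and its witnesses for $S^H$ need not be contained in those for $S^T$. We first make the witness unique, and then fit the two witnesses into one ht-interpretation. Lemma 2 adapts the classical argument that $\Pi^1_1$ relations on countable structures with coding are inductive [22]. Lemma 3 uses comparison of stages [22], which Kolaitis [16] applied to implicit definability on finite structures.

Fix $k$, and let $\mathit{mem},\mathit{bad},\mathit{out},\mathit{done}$ be distinct symbolic constants.

**Lemma 2.** *Let $\alpha$ be $\Sigma^1_1$. There are monotone operators $\Phi_S$ on subsets of $\mathbb U$, one for each $S\subseteq\mathbb U^{k+1}$, with the following properties.*

1. *$C\subseteq\Phi_S(C)$ for all $C$, and "$z\in\Phi_S(C)$" is expressed by a single first-order formula over $\sigma_0$ and predicates for $S$ and $C$.*
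2. *The least fixed point of $\Phi_S$ contains $\mathit{out}(y)$ iff $y=\alpha_k(S)$. It also contains $\mathit{done}$, which enters at a later stage than $\mathit{out}(\alpha_k(S))$.*

*Proof.* We first normalize the definition of $\alpha_k(S)=Y$. Name each first-order subformula by a new, existentially quantified predicate. The defining equivalences can be written with prefix $\forall^*\exists^*$, and so can their conjunction. Merge the quantified predicates $b_i$ into one unary predicate $b$ by writing $b(\langle i,\mathbf t\rangle)$ for $b_i(\mathbf t)$. With the matrix in disjunctive normal form, we obtain
$$\exists b\,\forall\mathbf X\,\exists\mathbf X'\ \textstyle\bigvee_{j=1}^m\big(\beta_j(Y,\mathbf X,\mathbf X')\wedge\lambda_j(Y,\mathbf X,\mathbf X')\big),\tag{8}$$
where $\beta_j$ does not contain $b$, and $\lambda_j$ is a conjunction of literals $b(t)$ and $\neg b(t)$.

Represent these literals by the terms $\langle1,t\rangle$ and $\langle0,t\rangle$. A *list* is $\langle\rangle$ or $\langle x,c\rangle$ for a list $c$. Let $\lambda\cdot c$ be the term obtained by prefixing to $c$ the representations of the literals of $\lambda$. Consider the following rules for deriving elements of $\mathbb U$.

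1. Derive $\mathit{mem}(x,\langle x,c\rangle)$. From $\mathit{mem}(x,c)$ derive $\mathit{mem}(x,\langle x',c\rangle)$.
2. From $\mathit{mem}(\langle0,r\rangle,c)$ and $\mathit{mem}(\langle1,r\rangle,c)$ derive $\mathit{bad}(y,c)$.
3. Derive $\mathit{bad}(y,c)$ if there is $\mathbf x$ such that $\mathit{bad}(y,\lambda_j(y,\mathbf x,\mathbf x')\cdot c)$ has been derived for all $\mathbf x',j$ that make $\beta_j(y,\mathbf x,\mathbf x')$ true.
4. Derive $\mathit{out}(y)$ if $\mathit{bad}(y',\langle\rangle)$ has been derived for all $y'\ne y$.
5. From any $\mathit{out}(y)$ derive $\mathit{done}$.

Let $\Phi_S(C)$ be $C$ together with everything derivable from $C$ in one step, with $s$ interpreted as $S$. This operator is monotone and has the first property. We claim that $\mathit{bad}(y,\langle\rangle)$ is in its least fixed point iff $\alpha_k(S)\ne y$. Note that, for a list $c$, the term $\mathit{mem}(x,c)$ is derivable iff $x$ is a member of $c$.

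Suppose that $\alpha_k(S)=y$, and let $b$ witness (8). Call a list *sound* if its members represent literals true of $b$. Suppose that $\mathit{bad}(y,c)$ is derived for a sound $c$, and take such a term derived at the earliest stage. It cannot come from rule 2. If it comes from rule 3 with some $\mathbf x$, then (8) provides $\mathbf x',j$ that make $\beta_j$ and $\lambda_j$ true. The list $\lambda_j\cdot c$ is sound, and $\mathit{bad}(y,\lambda_j\cdot c)$ was derived earlier, a contradiction. Since $\langle\rangle$ is sound, $\mathit{bad}(y,\langle\rangle)$ is not derivable.

Conversely, suppose that $\mathit{bad}(y,\langle\rangle)$ is not derivable. As $\mathbb U$ is countable, we can enumerate the values of $\mathbf X$ as $\mathbf x_0,\mathbf x_1,\dots$. Put $c_0=\langle\rangle$. Given $c_n$ with $\mathit{bad}(y,c_n)$ underivable, rule 3 does not apply to $\mathbf x_n$. So there are $\mathbf x',j$ such that $\beta_j(y,\mathbf x_n,\mathbf x')$ is true and $\mathit{bad}(y,c_{n+1})$ is underivable, where $c_{n+1}=\lambda_j(y,\mathbf x_n,\mathbf x')\cdot c_n$. By rule 2, no $c_n$ contains complementary literals. Hence the set of all $r$ such that $\langle1,r\rangle$ is a member of some $c_n$ witnesses (8), and $\alpha_k(S)=y$.

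This proves the claim. Rules 4 and 5 now give the second property. ∎

**Lemma 3.** *Let $\alpha$ be $\Sigma^1_1$. There is a first-order sentence $\delta$ over $\sigma_0$, $s$ and a binary predicate $\sqsubseteq$ that has exactly one classical solution $\sqsubseteq_S$ for each extent $S$ of $s$. Moreover, $\mathit{out}(y)\sqsubseteq_S\mathit{done}$ iff $y=\alpha_k(S)$.*

*Proof.* Write $K=\{x:x\sqsubseteq\mathit{done}\}$, and let $\sqsubset$ be the strict part of $\sqsubseteq$. The sentence $\delta$ says:

- (i) $\sqsubseteq$ is contained in $K\times K$, it is a total preorder on $K$, and $\mathit{done}\in K$;
- (ii) $\{z:z\sqsubseteq x\}=\Phi_S(\{z:z\sqsubset x\})$ for every $x\in K$.

For ordinals $\xi$, put $B^{<\xi}=\bigcup_{\eta<\xi}B^\eta$ and $B^\xi=\Phi_S(B^{<\xi})$. The *rank* of a member $x$ of the least fixed point is the least $\xi$ with $x\in B^\xi$. Let $\rho$ be the rank of $\mathit{done}$. Every $\xi\le\rho$ is the rank of some term, since otherwise the iteration would stop before reaching $\mathit{done}$.

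Comparing the members of $B^\rho$ by rank gives a solution of $\delta$. By Lemma 2, this solution has the stated property of $\mathit{out}$.

Now let $\sqsubseteq$ be any solution; we do not assume that it is well-founded. We show by induction on $\xi\le\rho$ that $\{z:z\sqsubseteq x\}=B^\xi$ for every $x$ of rank $\xi$. By the induction hypothesis, $C=B^{<\xi}$ is a downward closed subset of $K$. Also, $\mathit{done}\in K\setminus C$. For each $x'\in K\setminus C$, totality gives $C\subseteq\{z:z\sqsubset x'\}$. Monotonicity and (ii) then give
$$B^\xi=\Phi_S(C)\subseteq\{z:z\sqsubseteq x'\}.$$
Let $x$ have rank $\xi$. Then $x\sqsubseteq x'$ for every $x'\in K\setminus C$, and the case $x'=\mathit{done}$ shows that $x\in K\setminus C$. Hence $\{z:z\sqsubset x\}=C$, and (ii) gives $\{z:z\sqsubseteq x\}=B^\xi$. This completes the induction.

Taking $x=\mathit{done}$ gives $K=B^\rho$, so $\sqsubseteq$ is the comparison by rank. ∎

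*Proof of Proposition 3.* We use two binary auxiliary predicates: $a$ holds the solution of $\delta$ for $S^T$, and $b$ holds the solution for $S^H$. The predicate $b$ is saturated in the second world, as in [4]. Negation in the first world is simulated by implication into a fixed sentence, as in Friedman's translation [11].

Let $e$ be $\forall\mathbf W(s(\mathbf W)\vee\neg s(\mathbf W))$. It is classically valid, and it is ht-satisfied iff $S^H=S^T$. Put $\delta$ into negation normal form, and let $\delta(a)$ and $\delta(b)$ have $a$ and $b$ in place of $\sqsubseteq$. Obtain $\delta^e(b)$ from $\delta(b)$ by replacing each negated atom $\neg A$ whose predicate is $s$ or $b$ with $A\to e$. The template is
$$\begin{aligned}\mathit{Def}&=\forall XX'(a(X,X')\vee\neg a(X,X'))\ \wedge\ \neg\neg\delta(a)\ \wedge\ \forall XX'(e\to b(X,X'))\ \wedge\ (e\vee\delta^e(b)),\\ \mathit{Neq}(Y)&=\neg a(\mathit{out}(Y),\mathit{done})\ \wedge\ (b(\mathit{out}(Y),\mathit{done})\to e).\end{aligned}$$

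By Lemma 3, the first two conjuncts of $\mathit{Def}$ hold iff $a$ has extent $\sqsubseteq_{S^T}$ in both worlds. The first conjunct of $\mathit{Neq}(y)$ then holds iff $y\ne\alpha_k(S^T)$. It remains to consider $b$.

*Case 1: $S^H=S^T$.* Here $e$ is satisfied. The third conjunct of $\mathit{Def}$ holds iff $b$ has extent $\mathbb U^2$ in both worlds. The fourth conjunct of $\mathit{Def}$ and the second conjunct of $\mathit{Neq}(y)$ hold trivially. Both conditions of Definition 4 follow.

*Case 2: $S^H\ne S^T$.* Here $e$ is not satisfied. The third conjunct holds iff $b$ has extent $\mathbb U^2$ in the second world, which leaves its extent in the first world unconstrained. For a ground atom $A$, the formula $A\to e$ is satisfied iff $A$ is false in the first world. By induction, $\delta^e(b)$ is satisfied iff $\delta(b)$ is classically true in the first world. So the fourth conjunct holds iff $b$ has extent $\sqsubseteq_{S^H}$ there. Thus exactly one expansion satisfies $\mathit{Def}$. In it, the second conjunct of $\mathit{Neq}(y)$ holds iff $y\ne\alpha_k(S^H)$, as required. ∎

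### A.5 Proof of Proposition 4

Let $c$ be a new binary predicate, and let $\mathit{Inj}$ say classically that $c$ is the graph of an injection from $\mathbb U$ into the natural numbers. Such injections exist because $\mathbb U$ is countable. The sentence
$$F_c=\forall XX'(c(X,X')\vee\neg c(X,X'))\wedge\neg\neg\mathit{Inj}$$
is ht-satisfied iff $c$ denotes the same such injection in both worlds. Fix one. Formulas over $\sigma_0\cup\{c\}$ then behave as rigid formulas, and we count them as rigid for the rest of this proof.

Fix a built-in $\alpha$ and $k$. Gödel's $\beta$-function is definable over $\sigma_0$ and codes each finite sequence of natural numbers by two integers $J,J'$. Let $\mathit{at}(J,J',I,\mathbf W,Y)$ say that the $c$-images of the $k+2$ members of $\mathbf W,Y$ form the $I$-th block of length $k+2$ of the coded sequence. Each block describes at most one pair $(\mathbf w,z)$, and every finite sequence of such pairs is described by some $J,J'$.

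Let $\mathit{run}(J,J',I,Y)$ be a rigid formula saying that

- $I\ge0$, and the blocks $0,\dots,I$ describe pairs $(\mathbf w_0,z_0),\dots,(\mathbf w_I,z_I)$;
- $\mathbf w_1,\dots,\mathbf w_I$ are distinct and satisfy $\mathit{rel}$;
- $z_0=y_0$, $z_I=Y$, and $\mathit{upd}(\mathbf w_i,z_{i-1},z_i)$ holds for $1\le i\le I$.

Redefine $\mathit{Sub}(I,Y)$ as
$$\exists JJ'\Big(\mathit{run}(J,J',I,Y)\wedge\forall I'\mathbf WY'\big(\neg(1\le I'\le I\wedge\mathit{at}(J,J',I',\mathbf W,Y'))\vee s(\mathbf W)\big)\Big).$$
This formula is positive and satisfies (6). These are the only properties of $\mathit{Sub}$ used in Section A.2 to analyze (3). So, for the fixed injection, the sentence $\top$ and formula (3) with the new $\mathit{Sub}$ form a correct template without auxiliary predicates.

Let $F$ be the conjunction of $F_c$ and the translation of $\Pi$ with these templates, with $c$ left unchanged. The proof of Proposition 2 applies for each injection. It shows that the ht-models of $F$ are exactly the ht-models of $\tau\Pi$, expanded by one injection in both worlds. By Fact 1, with all predicates outside $\sigma_0$ intensional, the standard models of $\mathrm{SM}[F]$ are the gringo answer sets of $\Pi$ expanded by an arbitrary injection. Hence $F$ yields $\Pi$. ∎
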